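# Smooth RNNs Have the Power of Unit-Cost Arithmetic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent neural network (RNN) with ReLU activation and rational weights decides in polynomial time exactly what a Turing machine does. What is the corresponding statement for the tanh RNN and the Gated Recurrent Unit (GRU)? We consider fixed networks with rational weights that may generate scratch tokens before answering, and whose decision margins are at worst doubly exponentially small. We prove that both architectures are polynomially equivalent to a Turing machine with finitely many integer registers that can be added, subtracted, *multiplied* and compared at unit cost. The simulation is efficient enough to beat the best known Turing machine algorithms. Every context-free language is recognized, without relabeling, by a fixed GRU in $O(n^2\log^4 n)$ steps at polynomial precision, and a fixed GRU solves the sum of square roots problem in polynomially many steps. Scratch tokens cannot be avoided: some deterministic context-free language is not recognized at one step per letter by any of these networks, even with real or infinite weights.

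## Introduction

The power of a recurrent network is usually established by making it imitate a discrete machine. Siegelmann and Sontag [2] simulated Turing machines with a saturated-linear activation, and their method carries over to ReLU [3]. With rational weights, the state of such a network has $O(T)$ bits after $T$ steps, so its polynomial time is exactly the class P. Kilian and Siegelmann [4] proved that sigmoid networks are also universal, with an exponential slowdown. More recently, Nowak et al. [5] modeled the extra steps of such simulations as a chain of thought, in which the network reads its own outputs. Merrill et al. [6] placed nonlinear RNNs of polynomial precision in P and showed that they can solve P-complete problems.

Korsky and Berwick [1] asked whether the architectures used in language processing can recognize the context-free languages. They constructed ReLU RNNs, and GRUs with some infinite weights, for the intersection of a Dyck language with a regular language. By the Chomsky–Schützenberger theorem this covers every context-free language after a relabeling. The relabeled word, however, already spells out a parse, so the cost of recognizing the language itself remains undetermined. Moore [9] showed that one step per letter is not enough for piecewise polynomial recurrences. In the other direction, simulating Valiant's parser [10] takes $n^{\omega+o(1)}$ steps, where $\omega$ is the exponent of matrix multiplication. A recent preprint gives $\omega\le 9/4$ [11].

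Simulations of Turing machines cannot tell us whether a smooth activation offers something that those machines lack. Networks with built-in multiplication and threshold gates are known to be related to unit-cost arithmetic [7], and polynomial activations bring the difficulty of arithmetic circuits into training [8]. A tanh RNN has no such gates.

In this paper we show that it has their power nonetheless. Our starting point is a device from [1]: shrink the state so quickly that tanh is almost linear on it. We keep the quadratic term of the expansion as well, and store each integer as the ratio of two very small numbers. We prove three results.

- Tanh RNNs and GRUs are polynomially equivalent to machines with finitely many unit-cost arithmetic registers (Theorem 2.5).
- They recognize every context-free language in $O(n^2\log^4 n)$ steps, and every tree-adjoining language in $O(n^4\log^4 n)$ steps (Theorem 3.2).
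- Some deterministic context-free language requires polynomially many scratch tokens at any precision, and almost linearly many at polynomial precision (Theorem 3.5).

## 1 Simple RNNs

A *simple RNN* in this paper has the form

$$h_t=\tanh(W_xx_t+W_hh_{t-1}+b_h),\qquad o_t=W_oh_t+b_o .$$

The vector $x_t$ is the one-hot encoding of a token. A token is a letter of the input alphabet $\Sigma$, the end marker $\dashv$, or an element of a finite set $\Gamma$ of *scratch tokens*. The vector $o_t$ gives each scratch token a score. Unless we say otherwise, the weights and $h_0$ are rational. One network serves all input lengths.

On an input $w$ of length $n$, the network first reads $w\dashv$. From then on it selects the scratch token of highest score and reads it. Some scratch tokens are marked as accepting or rejecting, and selecting one ends the run. The *margin* of the run is the least gap between the two highest scores at any selection. We speak of *polynomial precision* if the margin is at least $2^{-n^{O(1)}}$.

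An *arithmetic machine* is a multitape Turing machine with finitely many additional registers holding integers. In one step it can make a Turing machine move, branch on whether $R_i>0$, or perform one of the assignments

$$R_i\leftarrow 0,\qquad R_i\leftarrow 1,\qquad R_i\leftarrow R_j\pm R_l,\qquad R_i\leftarrow R_jR_l .$$

We assume that each register is assigned before it is read. There is no integer division and no direct access to the bits of a register.

Each register value has a *size*. The constants have size $1$, and the size of a sum, difference or product is the sum of the sizes of its operands. By induction, a value of size $f$ has absolute value at most $2^{f-1}$, and all sizes are at most $2^T$ after $T$ steps.

Call a function $\ell(n)\ge1$ *constructible* if a Turing machine can write it in unary in $O(n+\ell(n))$ steps. We will simulate a machine whose running time and sizes are at most $2^{\ell}$.

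### Almost linear and almost quadratic updates

Define

$$G(s)=\tanh(1+s)-\tanh s,\qquad L(s)=G(0)-G(s),$$

$$M(s,s')=G(s)+G(s')-G(s+s')-G(0).$$

Let $\alpha=\tanh^2 1\approx0.58$ and $\beta=2\tanh 1\,(1-\tanh^2 1)\approx0.64$. Approximating a product by second differences of an activation is a familiar idea [14]. We need the error to be small relative to the product, even when the two factors have very different magnitudes.

**Lemma 1.1.** We have $L(s)=\alpha s\,(1+O(|s|))$ and $M(s,s')=\beta ss'\,(1+O(|s|+|s'|))$, with absolute implied constants.

*Proof.* We have $G'(0)=-\alpha$ and $G''(0)=-\beta$, and $G''$ and $G'''$ are bounded. Now use

$$L(s)=-\int_0^sG'(a)\,da,\qquad M(s,s')=-\int_0^s\!\!\int_0^{s'}G''(a+b)\,db\,da.\qquad\blacksquare$$

We describe a network through a vector $v=(v_1,\dots,v_k)$ of *coordinates*. For every token $a$ and every coordinate we specify a *rule*, which is a rational polynomial in $v$ of degree at most two. Let $\Phi_a(v)$ be the vector obtained from the rules for $a$ by replacing the monomial $1$ by $G(0)$, each $v_j$ by $L(v_j)$, and each $v_jv_l$ by $M(v_j,v_l)$.

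**Lemma 1.2.** For any rules and any rational $v^{(0)}$, there are a simple RNN and a rational matrix $P$ such that $Ph_0=v^{(0)}$ and the vectors $v^{(t)}=Ph_t$ satisfy $v^{(t)}=\Phi_{a_t}(v^{(t-1)})$, where $a_t$ is the $t$th token.

*Proof.* For each token $a$ and each linear form $s$ among $0$, $v_j$ and $v_j+v_l$, use two hidden nodes that compute $\tanh(x_{t,a}+s(v^{(t-1)}))$ and $\tanh s(v^{(t-1)})$. Their difference is $G(s(v^{(t-1)}))$ if the token is $a$, and is exactly zero otherwise. Hence there are rational matrices $P,V,A$ with

$$\Phi_{a_t}(v)=P\tanh(Vx_t+Av).$$

Take $W_x=V$, $W_h=AP$ and $b_h=0$. To set the initial value, add to each coordinate one node without incoming edges. It holds that value at time $0$ and vanishes afterwards. $\blacksquare$

So that the analysis will also cover GRUs, we study the slightly more general recurrence

$$v^{(t)}=\Phi_{a_t}(v^{(t-1)})+\theta\rho(v^{(t-1)}),\qquad \rho(s)=s-\tanh s,\qquad\theta\in\{0,\tfrac12\},\tag{1}$$

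where $\rho$ acts on each coordinate. We call the last term the *leak*. Note that $|\rho(s)|\le|s|^3$, and that $0\le\rho(s)<0.24$ on $[0,1]$.

### Control

A program will be a finite flowchart acting on some *data coordinates*. Each node $q$ has a rule for every data coordinate, a rational linear form $\tau_q$ in the data, and two successors $q^+$ and $q^-$. The node applies its rules, and then the sign of $\tau_q$ selects the successor. A successor may be a final verdict.

The scratch tokens are the pairs $(q,\pm)$. Reading $(q,\pm)$ executes the node $q^\pm$, and reading $\dashv$ executes the starting node. If $q^\pm$ is a verdict, the token is marked accordingly. We add one coordinate $g_q$ for each node, initially zero. Its rule is $1$ on tokens that execute $q$ and $0$ on all other tokens. The score of $(q,\pm)$ is $g_q\pm\tau_q$.

**Lemma 1.3.** Suppose that $q$ has just been executed, that $\tau_q\ne0$, and that every test form has absolute value at most $0.1$. Then the network selects $(q,\operatorname{sign}\tau_q)$, with a gap of $2|\tau_q|$.

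*Proof.* Since $G(0)=\tanh1\approx0.762$, induction on (1) shows that $g_q\in[0.76,0.89]$ for the node just executed, and $g_{q'}\in[0,0.12]$ for all others. So the two tokens of $q$ score at least $0.66$, and all other tokens score at most $0.22$. $\blacksquare$

It therefore suffices to feed the network the *intended* token sequence, in which every test is answered correctly, and to check that the test forms are small and have the intended signs. The network then generates this sequence by itself.

### Tapes

Replace each tape by two stacks. Choose an even base $B$ large enough to identify the stack symbols with odd digits. Following [2], encode the stack $d_1d_2\dots d_H$, with $d_1$ on top, by $x=\sum_i d_iB^{-i}$.

Let $\lambda>0$ be a small rational constant. We store $x$ approximately as the ratio $y/u$ of two coordinates, starting from $(y,u)=(0,\lambda)$. The rules are

$$\text{push }d:\ \lambda\Big(\frac{y+du}{B},\,u\Big),\qquad \text{pop }d:\ \lambda(By-du,\,u),\qquad \text{hold}:\ \lambda(y,u).$$

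Reading an input letter pushes it on the first stack and holds the others. The next lemma adapts the error estimate of [1, Lemma 2.5].

**Lemma 1.4.** Let $\lambda$ be sufficiently small. Along the intended token sequence, each stack has an exact encoding $x_t$ and stored coordinates $(y_t,u_t)$ that satisfy

$$(\lambda/2)^{t+1}\le u_t\le\lambda^{t+1},\qquad |y_t/u_t-x_t|\le\frac1{4B}.$$

*Proof.* Suppose that $0<u\le\lambda$ and $|y/u|\le2$. Let $\varphi$ be the affine map that the current operation applies to encodings. The leak is $O(u^3)=O(\lambda u^2)$, so Lemma 1.1 gives the new values

$$y'=\alpha\lambda u\,\big(\varphi(y/u)+O(u)\big),\qquad u'=\alpha\lambda u\,(1+O(u)).$$

The implied constants depend only on $B$. Thus $\lambda u/2\le u'\le\lambda u$ and $y'/u'=\varphi(y/u)+O(u)$.

Let $H_t\le t$ be the height of the stack, and put $E_t=B^{H_t}|y_t/u_t-x_t|$. A push divides the old error by $B$ and raises the height by one. A pop does the opposite. Therefore $E_t\le E_{t-1}+O((B\lambda)^t)$. Since $E_0=0$, all $E_t$ are at most $1/(4B)$ when $\lambda$ is small. This also maintains $|y/u|\le2$. $\blacksquare$

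An encoding is $0$ if the stack is empty, and lies in $[d/B,(d+1)/B)$ if its top symbol is $d$. So the top symbol is determined by the signs of the forms $y-(d-\frac12)u/B$, for odd $d<B$. By Lemma 1.4 these signs are correct, and the forms have absolute value at least $u/(4B)$. A node that does not branch tests the coordinate $u$ of the first stack. In this way a Turing machine move takes $O(1)$ network steps.

### Registers

Fix an arithmetic machine and an input on which it takes at most $T$ steps. Put $F=2^{\ell}$, and assume that $n<T\le F$ and that all sizes are at most $F$.

We use a pair of coordinates $(y_i,u_i)$ for each register, one *spare* pair, and one *seed* coordinate $e$. All start at zero. Unless stated otherwise, the spare pair has the rule $0$, and each of the other coordinates is *held*, meaning that its rule multiplies it by $\lambda$.

The flowchart begins with a prologue. It writes $\ell$ in unary and applies the rule $e\leftarrow\lambda u$, where $u$ belongs to the first stack. Then it applies the rule $e\leftarrow e^2$ a total of $C\ell$ times, for a constant $C$ chosen below. Let $\varepsilon$ be the value of $e$ after the prologue.

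The flowchart then follows the machine. To perform an assignment to $R_i$, it waits at least $\ell+2$ and at most $O(\ell)$ steps by sweeping over the unary counter. It then applies the following rule to the spare pair.

| Assignment | Rule for the spare pair |
|---|---|
| $R_i\leftarrow0$ | $(0,\ e)$ |
| $R_i\leftarrow1$ | $(e,\ e)$ |
| $R_i\leftarrow R_j\pm R_l$ | $(y_ju_l\pm y_lu_j,\ u_ju_l)$ |
| $R_i\leftarrow R_jR_l$ | $(y_jy_l,\ u_ju_l)$ |

The spare pair now represents $R_i$, and the old pair of $R_i$ becomes the spare. The flowchart remembers this renaming in its finite state. To test $R_i>0$ it uses the form $y_i-u_i/2$.

The intended run has at most $S=c_1T\ell+C\ell$ steps, where $c_1$ does not depend on $C$.

**Lemma 1.5.** Let $\lambda$ be sufficiently small, and then let $C$ be sufficiently large. Along the intended run, every pair $(y,u)$ that represents a register with value $N$ satisfies

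$$|y|\le\lambda,\qquad 2^{-2^{O(\ell)}}\le u\le\lambda,\qquad |y/u-N|\le\tfrac14 .$$

*Proof.* By Lemma 1.1, holding a coordinate of absolute value at most $\lambda$ multiplies it by a factor in $[\lambda/2,\lambda]$. Squaring the seed gives a value in $[e^2/2,e^2]$. Both statements include the leak. Consequently $\varepsilon\le\lambda$ and

$$2^{C\ell}\le\log_2(1/\varepsilon)\le O(S)\,2^{C\ell}=2^{O(\ell)}.$$

Put $\delta=KS\varepsilon$, where $K$ is a large absolute constant. Since $S\le c_14^\ell+C\ell$, we can fix $C$ so that for every $\ell\ge1$,

$$\varepsilon\le(\lambda/2)^S,\qquad 8^F\delta\le\tfrac14.\tag{2}$$

*Upper bounds.* After the prologue, the seed and all register and spare coordinates have absolute value at most $\varepsilon$, because every rule preserves this bound. While the flowchart waits, the spare coordinates receive only the leak, so the bound on them is cubed at each step. At the time of an assignment they are therefore at most $\varepsilon^{3^{\ell+2}}\le\varepsilon^{9F}$ in absolute value.

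*Lower bounds.* By (2), the seed stays above $\varepsilon^2$. We claim that a pair representing a value of size $f$ has $u\ge\varepsilon^{3f-1}$ throughout its life, and argue by induction over assignments.

The monomial in the rule for the new denominator is $e$ or $u_ju_l$, and so is at least $\varepsilon^{3F}$. The leak into either new coordinate is thus at most $\varepsilon$ times this monomial, and the new denominator is at least half of the monomial. For a constant, following the seed and then the new pair through at most $S$ steps gives $u\ge\varepsilon(\lambda/2)^S\ge\varepsilon^2$. For operands of sizes $f_1$ and $f_2$ we get

$$u\ge\varepsilon^{3f_1-1}\varepsilon^{3f_2-1}(\lambda/2)^S\ge\varepsilon^{3(f_1+f_2)-1}.$$

This proves the claim, and with it $u\ge\varepsilon^{3F}\ge2^{-2^{O(\ell)}}$.

*Accuracy.* A holding step multiplies each member of a pair by $\alpha\lambda(1+O(\varepsilon))$, so it multiplies their ratio by $1+O(\varepsilon)$. In an assignment, the factor $\alpha$ or $\beta$ cancels between numerator and denominator. If the operands have ratios $r_1$ and $r_2$, the new ratio is

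$$r_1(1+O(\varepsilon))\pm r_2(1+O(\varepsilon))+O(\varepsilon)\qquad\text{or}\qquad r_1r_2(1+O(\varepsilon))+O(\varepsilon).$$

A constant is created with error $O(\varepsilon)$. Charge the factors $1+O(\varepsilon)$ in this display to the operands. For large $K$, each ratio is then created with an additive error of at most $\delta$. Whenever it is used or inspected later, it has been multiplied by a factor in $[1-\delta,1+\delta]$.

We show that at any such time a value of size $f$ has error at most $8^f\delta$. For a constant the error is at most $3\delta$. Now let $f=f_1+f_2$. By induction and (2), the operands have errors at most $1$, and hence absolute values at most $2^{f_1}$ and $2^{f_2}$. Their exact sum, difference or product has error at most

$$\big(8^{f_1}2^{f_2}+8^{f_2}2^{f_1}\big)\delta\le\tfrac12\,8^f\delta .$$

The new additive error and the later factor add at most $(2^{f-1}+3)\delta\le\frac12 8^f\delta$. This completes the induction, and (2) finishes the proof. $\blacksquare$

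We can now assemble the simulation.

**Theorem 1.6.** Let $\ell$ be constructible. Suppose that an arithmetic machine decides each input $w$ of length $n$ within $T(w)$ steps, where $n<T(w)\le2^{\ell(n)}$, using values of size at most $2^{\ell(n)}$. Then some simple RNN decides the same language in $O(T(w)\ell(n))$ steps, with margin at least $2^{-2^{O(\ell(n))}}$.

*Proof.* Apply Lemma 1.2 to the flowchart above. By Lemmas 1.4 and 1.5, along the intended run every test form is at most $4\lambda\le0.1$ in absolute value. Each executed test has the correct sign and absolute value at least $2^{-2^{O(\ell)}}$. By Lemma 1.3 and induction, the actual run is the intended one. $\blacksquare$

**Discussion 1.7.** Storing ratios has two benefits. The irrational constants $\alpha$ and $\beta$ cancel, so the weights can be rational. Also, a product never has to be scaled back up to the magnitude of its factors. That would be slow, since a fixed network can enlarge a small difference by only a constant factor per step.

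## 2 Gated RNNs

The GRU is given by

$$\begin{aligned}
z_t&=\sigma(W_zx_t+U_zh_{t-1}+b_z),\\
r_t&=\sigma(W_rx_t+U_rh_{t-1}+b_r),\\
h_t&=z_t\circ h_{t-1}+(1-z_t)\circ\tanh(W_hx_t+U_h(r_t\circ h_{t-1})+b_h),
\end{aligned}$$

where $\sigma(x)=1/(1+e^{-x})$ and $\circ$ is the entrywise product. Scores, runs and margins are defined as before. In particular, the weights are finite and rational, and the output layer is affine.

**Theorem 2.1.** Theorem 1.6 also holds for GRUs.

*Proof.* Set all weights and biases of both gates to zero, so that $z_t=r_t=\frac12$. Take $P,V,A$ from the proof of Lemma 1.2, and put

$$P'=\begin{bmatrix}2P&-I\end{bmatrix},\qquad W_h=\begin{bmatrix}V\\0\end{bmatrix},\qquad U_h=2\begin{bmatrix}A\\I\end{bmatrix}P',\qquad b_h=0,\qquad h_0=\begin{bmatrix}0\\-v^{(0)}\end{bmatrix}.$$

In one step the vector $v=P'h$ becomes

$$\tfrac12v+P\tanh(Vx_t+Av)-\tfrac12\tanh v=\Phi_{a_t}(v)+\tfrac12\rho(v).$$

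This is recurrence (1) with $\theta=\frac12$, which Lemmas 1.3–1.5 cover. $\blacksquare$

For the converse, an arithmetic machine must evaluate $\sigma$ and $\tanh$ to exponentially many bits in polynomially many steps. It stores a rational number as a numerator and a positive denominator, so field operations and comparisons take $O(1)$ steps. We also need three elementary routines.

**Lemma 2.2.** Given $m$ in unary, an arithmetic machine can do each of the following in $O(m)$ steps.

(a) Compute $2^e$ from an $m$-bit integer $e\ge0$ written on a tape.

(b) Write $\lfloor\log_2z\rfloor$ on a tape, for a rational $1\le z<2^{2^m}$.

(c) Compute $\sqrt z$ with relative error at most $2^{-2^m}$, for a rational $2^{-2^m}<z<2^{2^m}$.

The sizes are $2^{O(m)}$ in (a). In (b) they are at most $2^{O(m)}$ times the largest input size.

*Proof.* For (a), scan the bits of $e$ from the most significant one, squaring at each bit and doubling at each $1$.

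For (b), compute $W=2^{2^m}$ by repeated squaring. Then repeat the following $m$ times: replace $z$ by $z^2$; if now $z\ge W$, write $1$ and divide $z$ by $W$; otherwise write $0$. This writes the first $m$ binary digits of $\log_Wz=2^{-m}\log_2z$, which spell $\lfloor\log_2z\rfloor$. Each round at most doubles the sizes and adds $O(2^m)$.

For (c), we may invert and assume $z\ge1$. Use (b) and (a) to find a power of two $x$ with $x\le\sqrt z<2x$. Apply $x\leftarrow(x+z/x)/2$ a total of $m+2$ times. The quantity $(x-\sqrt z)/(x+\sqrt z)$ starts with absolute value at most $1/3$ and is squared each time. $\blacksquare$

We use the following algorithm of Brent, in the form obtained by running all its stages at full precision. It computes logarithms with $O(\log p)$ rounds of the arithmetic-geometric mean, and inverts the logarithm with $O(\log p)$ Newton steps.

**Theorem 2.3** (Brent [15]). On any fixed interval, $e^x$ can be approximated within $2^{-p}$ by a program with $O(1)$ real variables and $O(\log^2p)$ field operations and square roots. For a suitable constant $c$, the square roots have arguments between $2^{-cp}$ and $2^{cp}$ and need only be computed with relative error $2^{-cp}$.

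**Theorem 2.4.** Let $\ell$ be constructible. Suppose that a simple RNN or a GRU decides each input $w$ of length $n$ within $T(w)\le2^{\ell(n)}$ steps, with margin at least $2^{-2^{\ell(n)}}$. Then an arithmetic machine decides the same language in $O(T(w)\ell(n)^3)$ steps.

*Proof.* All hidden states lie in the cube $\|h\|_\infty\le\max(1,\|h_0\|_\infty)$. On the cube enlarged by $1$, the update maps have a common Lipschitz constant $\Lambda\ge2$, and all arguments of $\sigma$ and $\tanh$ lie in a fixed interval.

Both functions are rational expressions in an exponential, with denominator at least $1$. By Theorem 2.3 and Lemma 2.2(c), one update can therefore be computed within $2^{-p}$ in $O(\log^3p)$ machine steps, using a fixed number of registers.

As long as the machine has selected the correct tokens, its error after $t$ updates is at most $\Lambda^t2^{-p}$. Take $p=c'2^{\ell}$ for a large constant $c'$. Since $t\le2^\ell$, each score is then computed to within a third of the margin, so the next token is correct as well. $\blacksquare$

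Combining the two directions gives our main theorem.

**Theorem 2.5.** The following are equivalent for a language $\mathcal L$.

1. An arithmetic machine decides $\mathcal L$ in $n^{O(1)}$ steps.
2. A simple RNN decides $\mathcal L$ in $n^{O(1)}$ steps with margin at least $2^{-2^{n^{O(1)}}}$.
3. A GRU decides $\mathcal L$ in $n^{O(1)}$ steps with margin at least $2^{-2^{n^{O(1)}}}$.

*Proof.* Sizes are at most $2^T$ after $T$ machine steps. Apply Theorems 1.6, 2.1 and 2.4 with $\ell(n)=(n+2)^c$ for a sufficiently large integer $c$. $\blacksquare$

The *sum of square roots problem* asks whether $\sum_i\pm\sqrt{a_i}>0$, for given signs and positive integers $a_i$ written in binary. To our knowledge it is not known to lie in NP. Tiwari [16] observed that it is easy with unit-cost arithmetic.

**Corollary 2.6.** A fixed GRU solves the sum of square roots problem in polynomially many steps. Moreover, there is a fixed GRU with a scalar linear output, reading one token per step and generating none, such that this problem reduces in polynomial time to the set of words on which the output is positive. Both statements also hold for simple RNNs.

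*Proof.* Let $n$ be the input length. The sum is an algebraic integer of degree at most $2^n$, and its conjugates have absolute value at most $2^n$. If it is nonzero, its norm is a nonzero integer, so its absolute value is at least $\gamma=2^{-4^n}$.

Approximate the square roots one at a time by $O(n)$ Newton steps each, and add them, with total error below $\gamma/2$. Compute $\gamma$ by repeated squaring, and test whether the computed sum exceeds $\gamma/2$. This uses a fixed number of registers, so Theorem 2.5 applies.

The starting values for Newton's method can be read from the lengths of the $a_i$. The machine therefore tests a register only once, at the end. An ordinary Turing machine can thus write the intended token sequence up to that test in polynomial time. Let the last assignment go into a dedicated pair $(y,u)$ that has been zero until then, and take $y-u/2$ as the output. This gives the reduction. $\blacksquare$

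**Discussion 2.7.** PosSLP is the problem of deciding whether an integer given by a straight-line program is positive [13]. The class in Theorem 2.5 is polynomial time with an oracle for PosSLP on programs with some fixed number of registers. It lies between P and $\mathrm P^{\mathrm{PosSLP}}$. We do not prove that it differs from P. Since PosSLP is in the counting hierarchy [13], that would separate P from PSPACE.

## 3 Context-Free Languages

We return to the question of [1]. The expensive operation in parsing is the composition of relations,

$$A\cdot B=\{(i,j):(i,k)\in A\text{ and }(k,j)\in B\text{ for some }k\}.$$

Packing a matrix into one long integer is the classical Kronecker substitution. With unit-cost integer division it is known to give matrix multiplication in quadratic time [17]. We need a version that uses no division, uses finitely many registers, and pays only for pairs that are present.

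**Lemma 3.1.** Let $A$ and $B$ be sets of pairs of $r$-bit integers, given as lists. An arithmetic machine can list $A\cdot B$ in $O\big((1+|A|+|B|+|A\cdot B|)\,r^2\big)$ steps, using values of size $2^{O(r)}$.

*Proof.* Radix sort both lists by the shared index $k$, which is within the stated time. Let $b$ be the power of two with $r<b\le2r$. In one pass through the lists, use Lemma 2.2(a) to compute

$$Z=\sum_k\Big(\sum_{i:(i,k)\in A}2^{b2^ri}\Big)\Big(\sum_{j:(k,j)\in B}2^{bj}\Big)=\sum_{i,j}c_{ij}\,2^{b(2^ri+j)}.$$

This takes $O(r)$ steps per list entry. Here $c_{ij}\le2^r<2^b$ counts the indices $k$ that connect $i$ to $j$. So the $c_{ij}$ are the digits of $Z$ in base $2^b$.

While $Z>0$, apply Lemma 2.2(b) to a copy of $Z$ to find $e=\lfloor\log_2Z\rfloor$. Write the pair $(i,j)$ with $2^ri+j=\lfloor e/b\rfloor$, unless it was just written, and subtract $2^e$ from $Z$. Each round takes $O(r)$ steps and removes one $1$ from the binary expansion of $Z$. There are at most $b|A\cdot B|$ rounds.

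At all times $Z$ is given by a formula in $2^{O(r)}$ powers of two, each of size $2^{O(r)}$. Together with Lemma 2.2 this bounds all sizes. $\blacksquare$

We state the parsing result for multiple context-free grammars [18], which also cover the usual mildly context-sensitive models of syntax. In a *binary grammar of fan-out $f$*, each nonterminal derives tuples of a fixed number, at most $f$, of nonempty words. The start symbol derives single words. A rule either derives one letter or has the form

$$X(\gamma_1,\dots,\gamma_d)\leftarrow Y(x_1,\dots,x_p),\ Y'(y_1,\dots,y_q).$$

The $\gamma_i$ are nonempty strings of variables that together contain each $x_j$ and each $y_j$ exactly once. The case $f=1$ is Chomsky normal form. We handle the empty word separately.

**Theorem 3.2.** The language of any binary grammar of fan-out $f$ is decided by a simple RNN, and by a GRU, in $O(n^{2f}\log^4n)$ steps at polynomial precision. In particular, every context-free language is decided in $O(n^2\log^4n)$ steps.

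*Proof.* An *item* is a nonterminal together with a tuple of nonempty intervals of the input, one for each component. It is *valid* if the nonterminal derives the corresponding tuple of subwords. Its *length* is the sum of the lengths of its intervals. There are at most $J=O(n^{2f-1})$ items of each length, and each takes $O(\log n)$ bits. A binary rule combines valid items of lengths $a$ and $b$ into a valid item of length $a+b$. Every valid item of length at least two arises in this way.

*Combining two lists.* A binary rule requires certain endpoints of its premises to be equal. Check the equalities within one premise by a scan, and drop the endpoints involved. Write each remaining left premise as $(i,k)$, where $k$ lists the endpoints to be matched with the right premise and $i$ lists those inherited by the conclusion. Write each right premise as $(k,j)$ in the same way, and remove duplicates by sorting. The conclusions are exactly the pairs $(i,j)$ in the composition.

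By Lemma 3.1, we can therefore apply all rules to two lists of items, in both orders, in $O(\log^2n)$ steps per item read or produced. All sizes are polynomial in $n$.

*The schedule.* We use the dyadic schedule of on-line multiplication [20]. Keep slots numbered $0,\dots,n$, where slot $c$ collects valid items of length $c$. Initially slot $1$ holds the valid items of length one and the others are empty.

For $m=1,\dots,n$, let $s$ be the largest power of two dividing $m$. In round $m$, combine the items in slots $[m-s,m)$ with those in slots $[0,\min(2s,m))$. Insert each result whose length lies in $[m,m+s)$ and is at most $n$, removing duplicates. At the end, accept if slot $n$ contains the start symbol with the whole input as its interval.

We claim that after round $c$ the slots up to $c$ are complete. Suppose that an item of length $c=a+b$ is derived from items of lengths $a\ge b\ge1$. Let $[m-s,m+s)$ be the smallest dyadic interval containing both $a$ and $c$. Then $s$ is the largest power of two dividing $m$, and

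$$m-s\le a<m\le c<m+s.$$

It follows that $b<2s$ and $b<m$. By induction both premises are present at round $m$, so the item is inserted then. This proves the claim.

*The cost.* Round $m$ reads at most $3sJ$ items. Its results have lengths in $[m-s,m+2s)$, so there are at most $3sJ$ of them. Combining and sorting therefore take $O(sJ\log^2n)$ steps.

Store the slots in order on one tape, with $O(J\log n)$ cells each, and keep the head at the current slot between rounds. Whenever $m$ is a power of two, first copy slots $[0,m)$ to a second tape, whose head rests at its left end. If $m$ is not a power of two, then $m\ge3s$, so this copy already contains slots $[0,2s)$. All head movements in round $m$ thus take $O(sJ\log n)$ steps.

The values of $s$ sum to $O(n\log n)$, so the machine takes $O(n^{2f}\log^3n)$ steps. Apply Theorems 1.6 and 2.1 with $\ell(n)=c'\lceil\log_2(n+2)\rceil$ for a large constant $c'$. $\blacksquare$

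**Discussion 3.3.** Up to logarithmic factors, the bound is the number of cells in the parse chart. The number of ways to fill a cell no longer matters. Tree-adjoining languages are generated by head grammars [19], which become binary grammars of fan-out two after the usual removal of empty components and unary rules. They therefore take $O(n^4\log^4n)$ steps, compared with $n^{2\omega+o(1)}$ for the algorithm of [12]. These are statements about the idealized networks. Running them on a digital computer would require arithmetic on polynomially many bits at each step.

We now show that the scratch tokens are needed even for deterministic pushdown automata. We follow Moore's use of VC dimension [9], with a language of the kind that Rosenberg [21] used against real-time Turing machines.

**Theorem 3.4** ([22], [23]; see [24, Theorems 8.4 and 8.14]). Fix $d$. Suppose that a computation tree of depth $t$ takes a parameter in $\mathbb R^d$ and a query, and returns a bit, using field operations, comparisons and exponentials. If some $N$ queries receive all $2^N$ patterns of answers as the parameter varies, then $N=O(t^2)$. If the tree uses no exponentials, then $N=O(t)$.

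Let $\mathcal L_3$ consist of words $uv$, with $u\in\{0,1,\#_1,\#_2,\#_3\}^*$ and $v\in\{c_1,c_2,c_3\}^*$, that are accepted as follows. Push $u$ on a stack. On reading $c_j$, pop symbols up to and including the topmost $\#_j$, rejecting if there is none. Accept if the final top symbol is $1$. A deterministic pushdown automaton does this, using moves that read no input.

Call a recurrent network *elementary* if it has finitely many hidden nodes and each update and decision takes a bounded number of field operations, comparisons and exponentials. Arbitrary real weights are allowed. This includes ReLU RNNs, tanh RNNs, GRUs and LSTMs with any fixed number of layers. It also includes the infinite weights, quotient output and interval acceptance test of [1].

**Theorem 3.5.** No elementary network recognizes $\mathcal L_3$ at one step per letter. More precisely, suppose that one decides $\mathcal L_3$ with at most $R(n)$ scratch tokens on inputs of length at most $n$. Then $R(n)=\Omega(\sqrt n)$. For a simple RNN or GRU of polynomial precision, $R(n)=\Omega(n/\log^3n)$.

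*Proof.* Let $m=\lfloor(n/3)^{1/3}\rfloor\ge2$. A block of level $0$ is one bit. A block of level $j$ is a word

$$B_{m-1}\#_jB_{m-2}\#_j\cdots\#_jB_0,$$

where the $B_i$ are blocks of level $j-1$. A block $u$ of level $3$ has length $2m^3-1$ and stores an arbitrary $m\times m\times m$ array of bits. For $0\le i,j,k<m$, the word $u\,c_3^ic_2^jc_1^k$ has length at most $n$. It belongs to $\mathcal L_3$ exactly when entry $(i,j,k)$ is $1$.

Regard the weights and the hidden state after $u$ as the parameter, and the $m^3$ suffixes as queries. All patterns of answers occur. The rest of the run, cut off after $R(n)$ scratch tokens, is a computation tree of depth $O(m+R(n))$. Theorem 3.4 gives $m^3=O((m+R(n))^2)$. Hence $R(n)=\Omega(m^{3/2})=\Omega(\sqrt n)$, and in particular an immediate answer is impossible.

For the last statement we may assume that $R(n)\le n$. Start the procedure of Theorem 2.4 from the exact state after $u$, with $\ell=O(\log n)$. It gives the same answers with $O((m+R(n))\log^3n)$ field operations and comparisons, and no exponentials. Theorem 3.4 now gives $m^3=O((m+R(n))\log^3n)$. $\blacksquare$

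**Discussion 3.6.** The relabeling in Theorems 1.11 and 2.13 of [1] therefore cannot be removed, even for deterministic context-free languages. Such languages are decidable in linear time on a Turing machine, and hence in $O(n\log n)$ steps by Theorem 2.1. At polynomial precision, the number of scratch tokens that they require in the worst case is thus linear up to logarithmic factors.

## 4 Suggestions for Further Research

Three questions seem to us the most natural. The first is whether the class in Theorem 2.5 is all of $\mathrm P^{\mathrm{PosSLP}}$. A fixed network holds only finitely many long numbers at once, and we know no way to pack more of them into a register and retrieve them quickly.

The second concerns margins. Our networks select the highest score exactly, even when the gap is very small. We do not know whether the bound of Theorem 3.2 can be reached with a constant margin. At the other extreme, removing the margin hypothesis from Theorem 2.4 appears to require new lower bounds for nonzero expressions built from nested exponentials.

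The third is the exact cost of general context-free recognition. At polynomial precision it lies between $n/\log^3n$ and $n^2\log^4n$ scratch tokens. A subquadratic network would have to recognize a sentence without ever listing its parse chart.

## A.1 A Composition Example

We trace Lemma 3.1 with $r=1$ and $b=2$ on

$$A=\{(0,0),(0,1),(1,1)\},\qquad B=\{(0,1),(1,1)\}.$$

The index $k=0$ contributes $1\cdot4$, and $k=1$ contributes $(1+16)\cdot4$. So $Z=72$. Lemma 2.2(b), with $m=3$ and $W=256$, proceeds as follows.

| $z$ | $z^2$ | Digit |
|---|---|---|
| $72$ | $5184$ | $1$ |
| $20.25$ | $410.0625$ | $1$ |
| $1.601\ldots$ | $2.565\ldots$ | $0$ |

Thus $e=110_2=6$. Since $\lfloor6/2\rfloor=11_2$, the machine writes $(1,1)$. The remainder is $72-64=8$, which gives $e=3$ and the pair $(0,1)$. Then $Z=0$, and the machine has listed $A\cdot B=\{(1,1),(0,1)\}$.
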